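# Exact Optimal Regret with Zero Constraint Violation for Data Admission and Retention in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming federated learning, clients with small buffers train on samples bought at fluctuating prices. Zhao and Liang (2026) score an admission and retention policy by the gap between its learning bound and that of a costless oracle. They state a trade-off between regret $O(T^{1-\gamma})$ and sampling-cost violation $O(T^{(1+\gamma)/2})$. We determine the optimal regret, including its leading constant. For i.i.d. costs of finite variance and a binding budget, it is asymptotic to a multiple of $\sqrt{T\log T}$ given by an explicit convex program. A threshold policy attains it with zero cost violation and hard buffer limits, without knowing the cost distribution. A matching converse covers every policy that does not stall on a bounded dataset, and gives the exact benefit of violating either constraint. It also shows that the earlier trade-off fails for $\gamma\ge1/2$. For arbitrary costs with bounded average mean, a simpler rule achieves regret $O(\sqrt{T\log T})$ with zero violation.

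**Keywords:** streaming federated learning, sampling budgets, regret lower bounds, age of information

## 1 Introduction

Federated learning (FL) trains a common model on data that stays on client devices [3]. When that data arrives as a stream, a device can hold only a small part of it [2], and every new sample has a sensing or labeling cost. Keeping a sample saves money, but repeated use reduces the statistical value of the training set. The system must therefore decide when to pay for fresh data.

Zhao and Liang [1] formulate this decision as a constrained control problem and propose the Active-Constraint Drift-Plus-Penalty (ACDPP) policy. With parameters $V=T^\gamma$ and $\rho=1-T^{-\phi}$, where $\gamma,\phi\in(0,1)$, their main guarantee [1, Theorems 2 and 3, Remark 1] reads
$$\mathrm{Reg}(T)=O(T^{1-\gamma}+T^\phi+\log T),\qquad \mathrm{Vio}^{\rm S}(T)=O(T^{(1+\gamma)/2}).$$
The violation bound always exceeds $\sqrt T$, and no lower bound is given. It was thus unknown how small the regret can be and whether overspending helps.

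We answer both questions for the model and regret of [1]. Our contributions are as follows.

- We give a policy with regret $(\Gamma(b)-2+o(1))u_T$ and zero violation under unknown i.i.d. costs (Theorem 1). Here $u_T$ is an explicit multiple of $\sqrt{T\log T}$, $b$ is the budget per buffer slot, and $\Gamma(b)$ is the value of a convex program.
- We prove that this constant is optimal, and we find the optimal regret for every linear cost violation and every sublinear buffer violation (Theorem 2). A cost violation of $o(T)$ gains nothing at leading order.
- We show that the order $\sqrt{T\log T}$ is achievable with zero violation, and unimprovable, without independence or stationarity of the costs (Theorem 3).
- We compare with ACDPP (Corollary 1). For $\gamma<1/2$ we improve both of its bounds. For $\gamma\ge1/2$ and $\phi<1/2$ its stated regret bound is false when the budget binds, and we locate the error.

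## 2 Related Work

### 2.1 Centralized Learning and Updating with Costly Data

Abernethy et al. [5] study online learning with purchased examples under a budget, without a retention decision. The age-of-information literature studies when to pay for an update. It is standard there that cumulative age is a sum of squared inter-update times [6] and that threshold rules are often optimal [7, 8]. Hsu and Tseng [9] give competitive guarantees for adversarial inputs.

We borrow the squared-lifetime identity and the threshold form. Our objective, however, is concave in the cumulative age at every time, so a stationary analysis does not give its optimum. We convexify it by passing to an inverse function, a device familiar from displacement convexity in one dimension [11]. Estimating prices from a short prefix follows Devanur and Hayes [10].

### 2.2 Streaming Federated Learning

Marfoq et al. [2] give the effective-sample-size analysis on which [1] builds. Lyapunov optimization [4] was applied to admission control in FL in [13]. More recent papers treat generalization under Markovian streams [14] and memory windows under drift [15]. To our knowledge, [1] has the only previous guarantee for the regret studied here.

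## 3 Preliminaries

### 3.1 Network Model

**Admission and cost.** A server and $M$ clients operate for $T$ rounds. In round $t$ the server sees a price $c(t)\ge0$ and admits an integer number $\lambda_m(t)$ of fresh samples from $\mathcal P_m$ at client $m$. It pays $c(t)\Lambda(t)$, where $\Lambda(t)=\sum_m\lambda_m(t)$. The budget per round is $C>0$.

**Memory and age.** Clients may drop samples, and a dropped sample never returns. After admissions and drops, client $m$ holds $n_m(t)$ samples. We require $n(t)=\sum_m n_m(t)\ge1$, since the learning bound is undefined otherwise. The memory budgets $B_m$ are positive integers, and
$$\bar B=\sum_m B_m,\qquad b=C/\bar B.$$
The age $A_i(t)$ of sample $i$ is the number of rounds up to $t$ in which it was stored.

### 3.2 Distributed Learning Model

In each round, every client takes $E$ gradient steps of size $\eta$ on its whole buffer, and the server averages the results. Let $N(t)$ count the distinct samples used by round $t$, and put
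$$R(t)=\sum_iA_i(t)=\sum_{u\le t}n(u),\qquad S(t)=\sum_iA_i(t)^2.$$
The effective sample size of [1] equals $N_{\rm eff}(t)=R(t)^2/S(t)$. It satisfies $1\le N_{\rm eff}\le N\le R$.

Up to a constant that cancels in the regret, round $t$ contributes
$$p(t)=f\Big(\Big[\frac1{n(t)}-\frac1{N_{\rm eff}(t)}\Big]^+\Big)+\frac{\kappa(N(t))}{\sqrt{N_{\rm eff}(t)}}\tag{1}$$
to the learning bound of [1, Theorem 1], where
$$f(y)=D\sigma\sqrt y+\eta\sigma^2y,\qquad \kappa(N)=\beta\sqrt{1+\log^+(N/d)},\qquad \beta=10B\sqrt d.$$
The positive constants $D,\sigma,B,d$ are the domain diameter, gradient noise level, loss bound and pseudo-dimension. The two positive parts are our convention for keeping (1) real. They are inactive when $N_{\rm eff}\ge n$ and $N\ge d$.

### 3.3 Problem Formulation

**Regret and violations.** The costless oracle refills every buffer in every round. Its penalty $p^{\rm o}(t)$ is (1) with $n=\bar B$ and $N=N_{\rm eff}=\bar Bt$. As in [1],
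$$\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E\,[p(t)-p^{\rm o}(t)],\tag{2}$$
$$\mathrm{Vio}^{\rm S}(T)=\Big[\sum_{t\le T}\mathbb E[c(t)\Lambda(t)-C]\Big]^+,\qquad \mathrm{Vio}^{\rm B}(T)=\sum_m\Big[\sum_{t\le T}\mathbb E[n_m(t)-B_m]\Big]^+.$$
We take (2) as a definition and use no theorem of [1].

**Policies and asymptotics.** A policy may be randomized and may use $T$, the current price and the whole past. Limits are taken as $T\to\infty$ with the model parameters fixed. The scale of the regret will be
$$u_T=\beta\sqrt{T\log T/\bar B}.$$

## 4 Analysis of the Learning Bound

### 4.1 Assumptions

**Assumption 1 (i.i.d. costs).** Each $c(t)$ is independent of the history before round $t$ and is distributed as a variable $c$ with mean $\bar c$ and $\mathbb Ec^2<\infty$.

The next condition is used only in lower bounds. Let $N_0$ be the least positive integer with $\kappa(N_0)>f(1)$.

**Definition 1 (Non-stalling policy).** A policy is *non-stalling* if $\mathbb E\,\#\{t\le T:N(t)<N_0\}=o(u_T)$.

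If $D\sigma+\eta\sigma^2<10B\sqrt d$, then $N_0=1$ and every policy is non-stalling. For other parameters, the condition asks only that a fixed number of samples be collected early. Some such condition is necessary. A buffer that is never refreshed has $p(t)=\kappa(\bar B)/\sqrt{\bar B}$, which for large $\sigma$ gives negative linear regret.

### 4.2 Reduction to Cumulative Age

The quantity $S$ is a cumulative age:
$$S(t)-S(t-1)=\sum_{i\text{ stored in round }t}(2A_i(t)-1).\tag{3}$$
It controls the regret from both sides. Define
$$\mu=f\Big(\frac1{\bar B}\Big)-f\Big(\frac1{\bar B+1}\Big),\qquad X=\sum_{t\le T}|n(t)-\bar B|,\qquad \mathrm{Ex}(T)=\sum_{t\le T}\mathbb E[n(t)-\bar B].$$
Note that $\mathrm{Ex}(T)\le\mathrm{Vio}^{\rm B}(T)$.

**Lemma 1.**

(a) *If $n(t)=\bar B$ in every round, then*
$$\mathrm{Reg}(T)\le\kappa(\bar BT)\sum_{t\le T}\mathbb E\Big[\frac{\sqrt{S(t)}}{\bar Bt}-\frac1{\sqrt{\bar Bt}}\Big].\tag{4}$$

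(b) *There is a constant $\mu'>0$ such that, for every fixed $\varepsilon>0$, every cost process and every non-stalling policy,*
$$\mathrm{Reg}(T)+\mu\,\mathrm{Ex}(T)\ge\mu'\sum_{t\le T}\mathbb E[\bar B-n(t)]^++\sum_{t\le T}\mathbb E\frac{\beta\sqrt{\log T}}{\sqrt{N_{\rm eff}(t)+\varepsilon T}}-(2+o(1))u_T.\tag{5}$$
*In particular, if $\mathrm{Vio}^{\rm B}(T)\le\omega_T=o(T)$ and $\mathrm{Reg}(T)+\mu\omega_T\le O(u_T)$, then $\mathbb EX=o(T)$.*

*Proof.* See Appendix A.

For convex losses, the stability argument of Hardt, Recht and Singer [12] shows that $S$ also controls the actual risk. We record this to interpret our policies, and the regret theorems do not depend on it. Let $F$ be the population risk under $\sum_m\alpha_m\mathcal P_m$, and let $\mathcal E_T=\sum_{t\le T}\mathbb E[F(\theta^{(t)})-\min_\Theta F]$.

**Proposition 1.** *Let $\Theta$ be closed and convex with diameter $D$. Let each loss $\ell(\cdot;z)$ be convex, $G$-Lipschitz and $L$-smooth on the ambient space, and let $\eta\le2/L$. Suppose the server averages with weights $\alpha_m$ and projects onto $\Theta$. If the buffers are always full and are replaced all together, at times independent of the data, then*
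$$\mathcal E_T\le\frac{D^2}{2\eta E}+\eta EG^2\Big(\frac T2+\frac{\mathbb ES(T)}{\bar B}\sum_m\frac{\alpha_m^2}{B_m}\Big).$$

*Proof.* See Appendix F.

## 5 Age-Rank Threshold Policy

Our policies fill all buffers in round 1. In each later round they either keep everything or *refresh*, which replaces every stored sample at cost $\bar Bc(t)$. Thus $n_m(t)=B_m$ always, and all stored samples have a common age.

### 5.1 Retention Profiles

Let $Q$ be the quantile function of $c$. The least expected payment for buying with probability $r$ is
$$\psi(r)=\int_0^rQ(u)\,du=\sup_{h\ge0}\{hr-\mathbb E[h-c]^+\}.\tag{6}$$
To see the identity, note that $\int_0^1[h-Q]^+\ge hr-\psi(r)$, with equality at $h=Q(r)$ for $0<r<1$. For $r=0$ take $h=0$, and for $r=1$ let $h\to\infty$. The function $\psi$ is convex and nondecreasing, with $\psi(1)=\bar c$.

**Definition 2 (Profile).** A *profile* is a sequence $y_1\ge y_2\ge\dots\ge0$ with $\sum_aay_a<\infty$. Its hazards are $r_a=1-y_{a+1}/y_a$, with $r_a=1$ if $y_a=0$. Its duration, cumulative age and cost are
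$$\mathsf t(y)=\sum_ay_a,\qquad\mathsf s(y)=\sum_a(2a-1)y_a,\qquad\mathsf c(y)=\sum_ay_a\psi(r_a).\tag{7}$$

One should read $y_a$ as the mass of samples that reach age $a$. By (6), each term $y_a\psi(r_a)$ is a supremum of linear forms in $(y_a,y_{a+1})$. Hence $\mathsf c$ is convex and positively homogeneous.

### 5.2 Online Admission with Rank Thresholds

For an integer $k\ge2$, put $J=k^5$. A *$k$-schedule* is a list $\mathbf y=(y^1,\dots,y^J)$ of profiles with $\mathsf s(y^j)\le1/k$. Write $x_j=\sum_{i\le j}\mathsf t(y^i)$, $\mathsf c(\mathbf y)=\sum_j\mathsf c(y^j)$, and
$$I_k(\mathbf y)=\sum_{j=1}^J\frac{\sqrt j-\sqrt{j-1}}{\sqrt k}\,\log^+\frac1{x_j+1/k}.\tag{8}$$

Choose any $k=k_T\to\infty$ with $k\le T^{1/100}$ for large $T$. Put $T_0=\lfloor2T/k\rfloor$ and $\delta=T^{-1/4}$. Let $\widehat Q$ be the empirical quantile function of the first $T_0$ prices. Define $\widehat{\mathsf c}$ by (7) with $\widehat\psi(r)=\int_0^{[r-\delta]^+}\widehat Q$ in place of $\psi$. The server solves a single convex program in $k^6$ variables:
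$$\min\big\{I_k(\mathbf y):\ \mathbf y\text{ a $k$-schedule},\ \ y^j_a=0\text{ for }a>k,\ \ \widehat{\mathsf c}(\mathbf y)\le b(1-k^{-1/2})\big\}.\tag{9}$$
Its feasible set is compact and contains $\mathbf y=0$.

To break ties, draw independent uniform variables $\zeta_t\in[0,1]$ and order the pairs $(c(t),\zeta_t)$ lexicographically. For $t>T_0$, the *rank* $U_t$ is the fraction of the first $T_0$ pairs that precede $(c(t),\zeta_t)$.

> **Algorithm 1: Age-Rank Threshold (ART) policy**
>
> 1. Fill the buffers in round 1 and refresh in rounds $2,\dots,T_0$.
> 2. Solve (9) and set $T_j=\lfloor T(2/k+x_j)\rfloor$. Phase $j\le J$ consists of the rounds in $(T_{j-1},T_j]$. Any later rounds form phase $J+1$, whose profile $y^{J+1}$ consists of $k$ ones.
> 3. In round $t$ of phase $j$, let $a$ be the common age in round $t-1$. Refresh if and only if $U_t$ is at most the hazard $r_a$ of $y^j$.
> 4. In every round after the first, cancel a refresh that would bring total spending above $CT$.

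### 5.3 A Credit Rule for Arbitrary Costs

Without a cost distribution, we use a token-bucket rule. Put $b'=b(1-T^{-1/2})$. The *credit rule* refreshes in round $t\ge2$ if and only if $c(t)\le b'a$, where $a$ is the common age in round $t-1$.

## 6 Performance Guarantees

We first define the optimal constant. We then show that ART follows a near-optimal schedule, and that no policy does better than a schedule of the same cost.

### 6.1 The Benchmark Constant

We use cumulative age as the clock, and treat elapsed time as the state. For $v\in[0,1]$ let
$$\chi(v)=\inf\{\mathsf c(y):\mathsf t(y)=v,\ \mathsf s(y)\le1\}.$$
This function is convex and $\chi(0)=0$. For an integer $K\ge1$, the profile with $K$ entries equal to $K^{-2}$ gives $\chi(1/K)\le\bar c/K^2$.

A *plan* is a measurable function $v:[0,\infty)\to[0,1]$, and its cost is $\int_0^\infty\chi(v(s))\,ds$. Put $x_v(s)=\int_0^sv$ and $s_v(z)=\inf\{s:x_v(s)\ge z\}$. Thus $s_v(z)$ models $S(zT)/(\bar BT)$. By Tonelli's theorem,
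$$I(v):=\int_0^1\frac{\sqrt{s_v(z)}}z\,dz=\int_0^\infty\log^+\frac1{x_v(s)}\,\frac{ds}{2\sqrt s}.\tag{10}$$
The first integral is the continuous form of the leading sum in (4). The second is convex in $v$. Define
$$\Gamma(b)=\inf\Big\{I(v):\int_0^\infty\chi(v(s))\,ds\le b\Big\}.\tag{11}$$

**Lemma 2.** *The function $\Gamma$ is finite, nonincreasing, convex and continuous on $(0,\infty)$. With $q=\max\{r\in[0,1]:\psi(r)\le b\}$,*
$$\sqrt q+1/\sqrt q\le\Gamma(b)\le2\sqrt{2/q-1}.\tag{12}$$
*In particular, $\Gamma(b)>2$ exactly when $b<\bar c$. If $\bar c>0$, then $\Gamma(\bar c/K)<2\sqrt K$ for every integer $K\ge2$.*

A $k$-schedule $\mathbf y$ defines a plan $v_{\mathbf y}$. It equals $1$ on $[0,2/k)$ and $k\,\mathsf t(y^j)$ on $[(j+1)/k,(j+2)/k)$ for $1\le j\le J$. It then equals $1/k$ on an interval of length $k$, and $0$ afterwards.

**Lemma 3.**

(a) *The plan $v_{\mathbf y}$ costs at most $\mathsf c(\mathbf y)+3\bar c/k$. Moreover $I(v_{\mathbf y})\le I_k(\mathbf y)+\epsilon_k$, where $\epsilon_k\to0$ depends only on $k$.*

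(b) *For every $b_0>0$ there is a $k$-schedule supported on ages at most $k$ with $\mathsf c(\mathbf y)\le b_0+(\bar c+1)/k$ and $I_k(\mathbf y)\le\Gamma(b_0)+1/k$.*

*Proof of Lemmas 2 and 3.* See Appendix B.

### 6.2 T-Slot ART Upper Bound

**Lemma 4.** *Under Assumption 1, for large $T$ the following hold together with probability $1-O(T^{-7/10})$. ART cancels no refresh, it spends at most $CT(1-\frac1{2\sqrt k})$, and*
$$\sum_{t\le T}\frac{\sqrt{S(t)}}{\bar Bt}\le(\Gamma(b)+o(1))\sqrt{T/\bar B},$$
*where the $o(1)$ term is deterministic.*

*Proof.* See Appendix C.

### 6.3 Decomposition of an Arbitrary Policy

**Lemma 5.** *Under Assumption 1, fix $k\ge2$ and put $\varepsilon=\bar B/k^6$. Consider a policy with $\mathbb EX=o(T)$ and expected spending at most $(b_0+o(1))\bar BT$. There are $k$-schedules $\mathbf y=\mathbf y_T$ with $\mathsf c(\mathbf y)\le b_0+o(1)$ and*
$$\sum_{t\le T}\mathbb E\,(N_{\rm eff}(t)+\varepsilon T)^{-1/2}\ge(I_k(\mathbf y)-o(1))\sqrt{T/\bar B}.$$

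*Proof.* See Appendix D.

### 6.4 Regret and Constraint Guarantees

**Theorem 1 (Optimal regret with zero violation).** *Under Assumption 1, ART satisfies*
$$\mathrm{Reg}(T)\le(\Gamma(b)-2+o(1))\,u_T,$$
*and $\mathrm{Vio}^{\rm S}(T)=\mathrm{Vio}^{\rm B}(T)=0$ for all large $T$. On every sample path, $n_m(t)=B_m$ and total spending is at most $\max\{CT,\bar Bc(1)\}$. The policy is non-stalling.*

*Proof.* The pathwise claims hold by construction. Since $\sqrt{S(t)}\le\bar Bt$, the failure event of Lemma 4 adds $O(T^{3/10})$ to the sum in (4). The regret bound then follows from $\kappa(\bar BT)\sim\beta\sqrt{\log T}$ and $\sum_{t\le T}t^{-1/2}\sim2\sqrt T$.

Expected spending is at most $CT-(1-o(1))CT/(2\sqrt k)+\bar B\bar c$, which is below $CT$ for large $T$. Outside the failure event, $N(t)\ge t$ for $t\le T_0$. So the expected number of rounds with $N(t)<N_0$ is $O(T^{3/10})$. ∎

**Theorem 2 (Exact regret–violation frontier).** *Under Assumption 1, fix $\nu\ge0$ and nonnegative integers $\omega_T=o(T)$. Every non-stalling policy with*
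$$\mathrm{Vio}^{\rm S}(T)\le(\nu+o(1))\bar BT,\qquad\mathrm{Vio}^{\rm B}(T)\le\omega_T,$$
*even one that knows the cost distribution, satisfies*
$$\mathrm{Reg}(T)\ge(\Gamma(b+\nu)-2-o(1))\,u_T-\mu\,\omega_T.$$
*Some policy in this class attains the right-hand side up to $o(u_T)$.*

*Proof.* For the lower bound it suffices to consider subsequences on which $(\mathrm{Reg}(T)+\mu\omega_T)/u_T$ is bounded above. On these, $\mathbb EX=o(T)$ by Lemma 1(b). Fix $k$. By (5), Lemma 5 and Lemma 3(a),
$$\frac{\mathrm{Reg}(T)+\mu\omega_T}{u_T}\ge I_k(\mathbf y)-2-o(1)\ge\Gamma\Big(b+\nu+\frac{3\bar c}k+o(1)\Big)-\epsilon_k-2-o(1).$$
Let $T\to\infty$ and then $k\to\infty$, using the continuity of $\Gamma$.

For attainment, run ART with budget $C+\nu\bar B$. In each of the first $\omega_T$ rounds, also admit one extra sample at client 1 and use it once, outside ART's accounting. The extra samples cost $\bar c\,\omega_T=o(T)$ in expectation.

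The first terms of (1) now sum to at most $Tf(1/\bar B)-\mu\omega_T$. The extra samples increase $R(t)$ and add $\min\{t,\omega_T\}$ to $S(t)$. So they raise $\sum_tN_{\rm eff}(t)^{-1/2}$ by at most $\sum_t\sqrt{\min\{t,\omega_T\}}/t=o(\sqrt T)$. Since $N(t)\le(\bar B+1)T$, Lemma 4 and the oracle estimate (13) in Appendix A finish the proof. ∎

Taking $\nu=0$ and $\omega_T=0$ shows that the regret bound of Theorem 1 holds with equality and cannot be improved.

**Theorem 3 (Arbitrary costs).** *Let the costs have any joint distribution.*

(a) *Suppose $\sum_{u\le t}\mathbb Ec(u)\le c_+t$ for all $t$. The credit rule has $\mathrm{Vio}^{\rm B}(T)=0$, has $\mathrm{Vio}^{\rm S}(T)=0$ once $T\ge(c_+/b)^2$, and satisfies*
$$\mathrm{Reg}(T)\le\big(2\sqrt{1+2c_+/b}-2+o(1)\big)u_T.$$

(b) *Suppose $c(t)\ge c_->b$ for all $t$. Every non-stalling policy with $\mathrm{Vio}^{\rm S}(T)=o(T)$ and $\mathrm{Vio}^{\rm B}(T)=o(u_T)$ satisfies*
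$$\mathrm{Reg}(T)\ge\big(\sqrt{c_-/b}+\sqrt{b/c_-}-2-o(1)\big)u_T.$$

*Proof.* See Appendix E.

Part (a) covers the cost processes analyzed in [1], whose proof needs a uniform bound on $\mathbb Ec(t)$. Its proof also gives $\mathbb ES(T)=O(T)$. In the setting of Proposition 1, with $\eta\propto T^{-1/2}$, the credit rule therefore has actual risk $\mathcal E_T=O(\sqrt T)$. The bound in [1, Theorem 1] is linear in $T$.

We now turn to ACDPP. It keeps each sample for $K$ rounds and chooses $\Lambda(t)\in[\bar\Lambda(1-\rho^t),\bar\Lambda/(1-\rho^t)]$. Here $\bar\Lambda=\bar B/K$, which we take to be an integer, and a feasible operating point requires $K\ge\bar c/b$.

**Corollary 1.** *Under Assumption 1, let $b<\bar c$, $K\ge\bar c/b$ and $\rho=1-T^{-\phi}$ with $0<\phi<1$. For every choice of $V$, ACDPP satisfies*
$$\mathrm{Reg}(T)+\mu\,\mathrm{Vio}^{\rm B}(T)\ge(2\sqrt K-2-o(1))\,u_T.$$
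*If $\phi<1/2$, the same bound holds for $\mathrm{Reg}(T)$ alone. Moreover $2\sqrt K>\Gamma(b)$.*

*Proof.* ACDPP admits a sample in every round, so it is non-stalling. From $1/(1-\rho^t)\le1+T^\phi/t$ we get
$$N_{\rm eff}(t)\le N(t)\le\bar Bt/K+O(T^\phi\log T).$$
Insert this in (5), and let $T\to\infty$ and then $\varepsilon\to0$. This gives the stated bound for $\mathrm{Reg}(T)+\mu\,\mathrm{Ex}(T)$. We have $\mathrm{Ex}(T)\le\mathrm{Vio}^{\rm B}(T)$, and also $\mathrm{Ex}(T)\le O(T^\phi\log T)$ because $R(T)\le KN(T)$. Finally $K\ge2$, so $\Gamma(b)\le\Gamma(\bar c/K)<2\sqrt K$ by Lemma 2. ∎

**Remark 1.** Corollary 1 contradicts [1, Remark 1] for $\gamma\ge1/2$ and $\phi<1/2$. The error is in [1, Lemma 4], which claims that a correction term $\Omega_3(T)$ is $O(\log T)$. Its proof treats a function behaving like $\sqrt{x\log(1/x)}$ as uniformly Lipschitz near zero. At $x\asymp1/t$ the slope is of order $\sqrt{t\log t}$, and direct summation gives $\Omega_3(T)=(2\sqrt K-2+o(1))u_T$.

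## 7 Numerical Evaluation

The table evaluates the coefficient of $u_T$ from (12) and Corollary 1, with $K=\bar c/b$ and $\phi<1/2$. The entries are values of the proved asymptotic bounds, and we ran no training experiments. The first row uses the MNIST parameters of [1], namely $\bar B=100$ and $C=55$.

| Cost law | $b$ | $K$ | $q$ | ACDPP, at least | ART, at most |
|---|---|---|---|---|---|
| Unif$[1,10]$ | $0.55$ | $10$ | $0.2557$ | $4.32$ | $3.23$ |
| Unif$[0,1]$ | $5\cdot10^{-3}$ | $10^2$ | $0.1$ | $18$ | $6.72$ |
| Unif$[0,1]$ | $5\cdot10^{-5}$ | $10^4$ | $0.01$ | $198$ | $26.3$ |

For uniform costs on $[0,1]$ we have $q=K^{-1/2}$, so $\Gamma(b)=\Theta(K^{1/4})$. The ratio of ACDPP's constant to the optimum is therefore unbounded as the budget shrinks. The reason is that ACDPP's admission interval contracts to a point, after which it cannot wait for low prices.

## 8 Conclusion

For i.i.d. costs and non-stalling policies, the optimal regret in the problem of [1] is $(\Gamma(b)-2+o(1))u_T$. It is attained with zero violation and no knowledge of the cost distribution. Overspending changes the constant only when it is linear in $T$, while each extra sample-round of memory is worth $\mu$.

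The exact constant is asymptotic and concerns the bound-based regret (2). For dependent costs we determine only the order. Exact constants for dependent costs, and for the population risk itself, remain open.

## Appendix A: Proof of Lemma 1

(a) Since $N_{\rm eff}\le N\le\bar Bt$, the first term of $p(t)$ is at most that of $p^{\rm o}(t)$. The second is at most $\kappa(\bar Bt)\sqrt{S(t)}/(\bar Bt)$. The bracket in (4) is nonnegative because $S(t)\ge\bar Bt$, so we may replace $\kappa(\bar Bt)$ by $\kappa(\bar BT)$.

(b) The function $f$ is increasing and subadditive, and $f(y)\le f(1)\sqrt y$ on $[0,1]$. Hence
$$f(1/n)+\frac{\kappa(N)-f(1)}{\sqrt{N_{\rm eff}}}\le p(t)\le f(1/n)+\frac{\kappa(N)}{\sqrt{N_{\rm eff}}}.$$
Applied to the oracle, this gives
$$\sum_{t\le T}p^{\rm o}(t)=Tf(1/\bar B)+(2+o(1))u_T.\tag{13}$$

For a general policy, put $g=(\kappa(N)-f(1))/\sqrt{N_{\rm eff}}$ and $g_0=\beta\sqrt{\log T}/\sqrt{N_{\rm eff}+\varepsilon T}$. For large $T$ there are three cases.

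- If $N_{\rm eff}\ge T/\log^2T$, then $\kappa(N)-f(1)\ge(1-o(1))\beta\sqrt{\log T}$. So $g\ge(1-o(1))g_0$.
- If $N_{\rm eff}<T/\log^2T$ and $N\ge N_0$, then $g\ge(\kappa(N_0)-f(1))(\log T)/\sqrt T\ge g_0$.
- If $N<N_0$, then $g\ge-f(1)\ge g_0-1-f(1)$.

The last case occurs in $o(u_T)$ rounds in expectation, and $\sum_tg_0=O(u_T)$ on every path. Therefore $\mathbb E\sum_tg\ge\mathbb E\sum_tg_0-o(u_T)$.

The map $n\mapsto f(1/n)$ is strictly convex. So there is $\mu'>0$ such that every integer $n\ge1$ satisfies
$$f(1/n)-f(1/\bar B)+\mu(n-\bar B)\ge\mu'[\bar B-n]^+.$$
Summing over rounds and subtracting (13) proves (5). The final claim follows from $\mathbb EX=\mathrm{Ex}(T)+2\sum_t\mathbb E[\bar B-n(t)]^+$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

A plan with $I(v)<\infty$ has $\int v\ge1$. Setting $v=0$ after $x_v$ reaches $1$ preserves $I(v)$ and does not raise the cost. We may thus assume $\int v=1$ when convenient.

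### B.1 Proof of Lemma 2

**Upper bound.** Continuity of $\psi$ gives $q>0$. The profile $y_a=q(1-q)^{a-1}$ has $\mathsf t=1$, $\mathsf s=K':=2/q-1$ and $\mathsf c=\psi(q)\le b$. Hence $\chi(1/K')\le b/K'$. The plan equal to $1/K'$ on $[0,K']$ is then feasible and has value $2\sqrt{K'}$.

So $\Gamma$ is finite, and it is clearly nonincreasing. It is convex because the objective and the constraint in (11) are convex. A finite convex function on $(0,\infty)$ is continuous.

**Lower bound.** For a nonzero profile, $y_a/y_1$ is the tail of a random lifetime with mean $\mathsf t/y_1$ and second moment $\mathsf s/y_1$. Hence $\mathsf t^2\le y_1\mathsf s$. Since $\sum_ay_ar_a=y_1$, Jensen's inequality gives
$$\mathsf c\ge\mathsf t\,\psi(y_1/\mathsf t)\ge\mathsf t\,\psi(\mathsf t/\mathsf s).$$
Thus $\chi(v)\ge v\psi(v)$.

For a feasible plan with $\int v=1$, Jensen's inequality for the measure $v\,ds$ gives $\psi(\int v^2)\le b$, so $\int v^2\le q$. By Cauchy–Schwarz, $x_v(s)\le\min\{s,\sqrt{qs}\}$, and so $s_v(z)\ge\max\{z,z^2/q\}$. Integrating in (10) gives $I(v)\ge\sqrt q+1/\sqrt q$. Note that $q<1$ exactly when $b<\bar c$.

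**Strict inequality.** Take a small $e>0$ and put $e'=e(K+1)/(K-1)$. Let $x_v$ advance by $e$, $1-e-e'$ and $e'$ at the successive speeds $1/(K-1)$, $1/K$ and $1/(K+1)$. The cost is at most
$$\bar c\Big(\frac e{K-1}+\frac{1-e-e'}K+\frac{e'}{K+1}\Big)=\frac{\bar c}K.$$
We have $s_v(z)=(K-1)z$ on $[0,e]$, $s_v(z)\le Kz$ on $[e,1-e']$, and $s_v(z)\le Kz+e'$ on $[1-e',1]$. Therefore
$$I(v)\le2\sqrt K-2\sqrt e\,(\sqrt K-\sqrt{K-1})+O(e^2),$$
which is below $2\sqrt K$ for small $e$. ∎

### B.2 Proof of Lemma 3

(a) The first interval costs at most $2\bar c/k$ and the last at most $\bar c/k$. By homogeneity, the $j$th middle interval costs at most $\mathsf c(y^j)$.

Now use the second integral in (10). The first interval contributes $\sqrt{2/k}\,(2+\log(k/2))$. On the $j$th middle interval, $x_v\ge2/k+x_{j-1}\ge x_j+1/k$. That interval has weight $(\sqrt{j+2}-\sqrt{j+1})/\sqrt k$, which is at most the weight in (8). The last interval starts beyond $k^4$, so it contributes at most $\int_0^k\log(k/u)\,du/(2k^2)=1/(2k)$. We may take
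$$\epsilon_k=\sqrt{2/k}\,(2+\log(k/2))+1/(2k).$$

(b) Take a plan with cost at most $b_0$, $\int v=1$ and $I(v)\le\Gamma(b_0)+1/k$. Let $v_j$ be its average on $[(j-1)/k,j/k]$. Choose profiles with
$$\mathsf t(y^j)=v_j/k,\qquad\mathsf s(y^j)\le1/k,\qquad\mathsf c(y^j)\le\chi(v_j)/k+1/(kJ).$$
By Jensen's inequality their total cost is at most $b_0+1/k$. Since $x_j=x_v(j/k)$ and $x_v$ is nondecreasing, $I_k(\mathbf y)\le I(v)$.

To bound the ages, replace each profile $y$ by $y'_a=\sum_{i\ge0}y_{a+ik}$ for $a\le k$, and $y'_a=0$ for $a>k$. This preserves $\mathsf t$ and does not increase $\mathsf s$. By subadditivity, the cost terms with $a<k$ sum to at most $\mathsf c(y)$. The remaining term is $\bar c\,y'_k\le\bar c\,\mathsf t(y)/k$. As $\sum_j\mathsf t(y^j)\le1$, the total cost rises by at most $\bar c/k$. ∎

## Appendix C: Proof of Lemma 4

We analyze Algorithm 1 without step 4. On the event constructed below its spending stays under $CT$, so step 4 never acts there. Implied constants depend only on the cost law and the model parameters.

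**Step 1: Estimation.** Put $W_t=\Pr(c<z)+\zeta_t\Pr(c=z)$, evaluated at $z=c(t)$. By the distributional transform [17], the $W_t$ are independent and uniform on $[0,1]$, and $c(t)=Q(W_t)$ almost surely. Their order agrees almost surely with the lexicographic order. So $U_t=\widehat H(W_t)$, where $\widehat H$ is the empirical distribution function of $W_1,\dots,W_{T_0}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that
$$\Pr\big(\sup_{u\in[0,1]}|\widehat H(u)-u|>\delta\big)\le2e^{-2T_0\delta^2}.$$
This is smaller than any power of $T$. Condition on the first $T_0$ rounds, and assume the supremum is at most $\delta$.

Then $Q(u-\delta)\le\widehat Q(u)\le Q(u+\delta)$, each inequality holding when its argument lies in $(0,1)$. Hence $\psi([r-2\delta]^+)\le\widehat\psi(r)\le\psi(r)$. By Cauchy–Schwarz,
$$|\psi(r)-\psi(r')|\le\sqrt{|r-r'|\,\mathbb Ec^2}.\tag{14}$$
Every $k$-schedule has $x_J\le k^4$, so $\widehat{\mathsf c}\le\mathsf c\le\widehat{\mathsf c}+O(k^4\sqrt\delta)$.

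Apply Lemma 3(b) with $b_0=b(1-k^{-1/2})-(\bar c+1)/k$. The resulting schedule is feasible in (9). So the solution $\mathbf y$ of (9) satisfies
$$I_k(\mathbf y)\le\Gamma(b)+o(1),\qquad\mathsf c(\mathbf y)\le b(1-k^{-1/2})+O(k^4T^{-1/8}).\tag{15}$$

**Step 2: One phase.** Fix a nonempty phase with profile $y\ne0$, and abbreviate its functionals by $\mathsf t,\mathsf s,\mathsf c$. We have $\mathsf s/\mathsf t\le2k$ and $\mathsf c/\mathsf t\le\bar c$.

Up to a null set, $\{U_t\le r_a\}=\{W_t\le r'_a\}$ for some $r'_a$ with $|r'_a-r_a|\le\delta$. Also $r'_a=1$ when $r_a=1$. In particular, no age ever exceeds $k$.

Continue the rule of this phase indefinitely. After its first refresh, the pairs $(\xi,P)$ are i.i.d., where $\xi\le k$ is the lifetime of a batch and $P$ is the price at which it is replaced. For $a\le k$,
$$\Pr(\xi\ge a)=\prod_{i<a}(1-r'_i)=y_a/y_1+O(k\delta).$$
Together with (14) and $\mathbb EP=\sum_a\Pr(\xi\ge a)\psi(r'_a)$, this gives
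$$\mathbb E\xi=\frac{\mathsf t}{y_1}+O(k^2\delta),\qquad\mathbb E\xi^2=\frac{\mathsf s}{y_1}+O(k^3\delta),\qquad\mathbb EP=\frac{\mathsf c}{y_1}+O(k^2\sqrt\delta).$$
Also $\mathbb EP^2\le k\,\mathbb Ec^2$. Thus $\xi^2-\xi\,\mathsf s/\mathsf t$ and $P-\xi\,\mathsf c/\mathsf t$ each have mean $O(k^3T^{-1/8})$ and variance $O(k^4)$.

Apply Kolmogorov's maximal inequality at level $k^2T^{7/8}$. With probability $1-O(T^{-3/4})$, the first $T$ partial sums of both sequences are all $O(k^3T^{7/8})$. A union bound over the $J+1$ phases leaves failure probability $O(T^{-7/10})$. By Chebyshev's inequality, outside a further event of probability $O(T^{-3/4})$,
$$\max_{t\le T}c(t)\le T^{7/8},\qquad\sum_{t\le T_0}c(t)\le\bar cT_0+T^{7/8}.$$

An initial segment of a phase consists of complete lifetimes and at most two incomplete ones. The incomplete ones add at most $2k^2$ to $S/\bar B$, and at most one payment. So over the first $l$ rounds of any phase, the increase of $S/\bar B$ and the spending per slot are at most
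$$l\,\mathsf s/\mathsf t+O(k^3T^{7/8})\qquad\text{and}\qquad l\,\mathsf c/\mathsf t+O(k^3T^{7/8}),\tag{16}$$
respectively.

**Step 3: Spending.** Phase $j\le J$ has at most $T\,\mathsf t(y^j)+1$ rounds, and phase $J+1$ has $\mathsf c/\mathsf t=\bar c/k$. By (15), (16) and $k^9\le T^{1/8}$, total spending per slot is at most
$$T\big(\mathsf c(\mathbf y)+3\bar c/k\big)+O(k^8T^{7/8})\le bT(1-k^{-1/2})+O(T/k).$$
This proves the spending claim.

**Step 4: Cumulative age.** Let $v=v_{\mathbf y}$. For $t\le T_0$ we have $S(t)/\bar B=t=Ts_v(t/T)$. In phase $j\le J$, the slope of $s_v$ is $1/(k\,\mathsf t(y^j))\ge\mathsf s(y^j)/\mathsf t(y^j)$. In phase $J+1$ both quantities equal $k$. Summing (16) therefore gives
$$S(t)/\bar B\le T\,s_v(t/T)+O(k^8T^{7/8})\qquad(t\le T).$$
Consequently
$$\sum_{t\le T}\frac{\sqrt{S(t)}}{\bar Bt}\le\sqrt{\frac T{\bar B}}\sum_{t\le T}\frac{\sqrt{s_v(t/T)}}t+O(k^4T^{7/16}\log T),$$
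and the error term is $o(\sqrt T)$.

Compare the sum on the right with the first integral in (10). The terms with $t\le T_0$ sum to at most the integral over $[0,T_0/T]$. Since $s_v$ is nondecreasing, each term with $T_0<t<T$ is at most $1+1/T_0$ times the integral over $[t/T,(t+1)/T]$. The last term is $O(k^2/T)$. So the sum is at most $(1+o(1))I(v)+o(1)$, which is at most $\Gamma(b)+o(1)$ by Lemma 3(a) and (15). ∎

## Appendix D: Proof of Lemma 5

Put $w=\bar BT/k$. For $1\le j\le J$, let *block* $j$ be the set of rounds $t\le T$ with $(j-1)w<S(t)\le jw$. Since $S$ is increasing, each block is a random interval, possibly empty. Let $\tau_j=\#\{1\le t\le T:S(t)\le jw\}$.

A *piece* of block $j$ is a nonempty intersection of that block with the storage interval of one sample. Define
$$y^j_a=\frac1{\bar BT}\,\mathbb E\,\#\{\text{pieces of block $j$ with length at least }a\}.$$
Each $y^j$ is a profile.

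**Step 1: Duration and age.** The lengths of the pieces in a block sum to the total of $n(t)$ over that block. Hence $x_j=\mathbb ER(\tau_j)/(\bar BT)$.

To sum the squared lengths, give a piece weight $2a-1$ in its $a$th round. The first round of the block has total weight $n(t)\le\bar B+X$. The index $a$ never exceeds the true age, so by (3) the other rounds have total weight at most $w$. Thus $\mathsf s(y^j)\le1/k+o(1)$.

**Step 2: Cost.** Charge each piece that ends in round $t$ the price $c(t+1)$, where $c(T+1)$ is an extra independent copy of $c$.

Fix $j$ and $a$. Let $Y_t$ count the pieces of block $j$ whose $a$th round is $t$, and let $Z_t\le Y_t$ count those among them that end at $t$. For every $h\ge0$,
$$c(t+1)Z_t\ge hZ_t-[h-c(t+1)]^+Y_t.$$
The count $Y_t$ is determined by the history through round $t$, so it is independent of $c(t+1)$. Sum over $t$ and take expectations. The expected charge to the pieces of block $j$ with length exactly $a$ is at least
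$$\bar BT\big(h(y^j_a-y^j_{a+1})-y^j_a\,\mathbb E[h-c]^+\big).$$
Maximize over $h$ using (6), and sum over $j$ and $a$. The expected total charge is at least $\bar BT\sum_j\mathsf c(y^j)$.

We next compare charges with actual spending. If $t$ lies in a block and is not its last round, a piece ends at $t$ only when its sample is dropped. The number of such drops is at most $\Lambda(t+1)+n(t)-n(t+1)$. In the last round of a block, $n(t)$ pieces end. In all cases, with $\Lambda(T+1)=0$, the number of pieces ending at $t$ is at most
$$\Lambda(t+1)+[n(t)-\bar B]^++e_t,\qquad\text{where }0\le e_t\le\bar B\text{ and }\sum_te_t\le X+J\bar B.$$
Here $e_t=[\bar B-n(t+1)]^+$ in the first case, $e_t=\bar B$ in the second, and $e_t=0$ outside the blocks.

By independence, the middle term has expected charge at most $\bar c\,\mathbb EX=o(T)$. By Cauchy–Schwarz, the last term has expected charge at most
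$$\big(T\,\mathbb Ec^2\big)^{1/2}\big(\bar B(\mathbb EX+J\bar B)\big)^{1/2}=o(T).$$
Hence $\sum_j\mathsf c(y^j)\le b_0+o(1)$.

**Step 3: Objective.** Let $\widetilde S(t)=\min\{S(t),Jw\}$. The choice of $\varepsilon$ gives $\varepsilon T\widetilde S\le w^2$, so $N_{\rm eff}+\varepsilon T\le(R+w)^2/\widetilde S$. Therefore
$$\sum_{t\le T}\frac1{\sqrt{N_{\rm eff}(t)+\varepsilon T}}\ge\sum_{t\le T}\frac{\sqrt{\widetilde S(t)}}{R(t)+w}\ge\sqrt w\sum_{j=1}^J(\sqrt j-\sqrt{j-1})\sum_{t=\tau_j+1}^T\frac1{R(t)+w}.$$
Since $|R(t)-\bar Bt|\le X$ for all $t$, the inner sum is at least
$$\int_{\tau_j+1}^{T+1}\frac{du}{\bar Bu+X+w}\ge\frac1{\bar B}\log^+\frac{\bar BT}{R(\tau_j)+w+2X+\bar B}.$$
The map $z\mapsto\log^+(1/z)$ is convex. By Jensen's inequality, the expectation of the right-hand side is at least
$$\frac1{\bar B}\log^+\frac1{x_j+1/k+o(1)}.$$
Also $\sqrt w/\bar B=\sqrt{T/\bar B}/\sqrt k$, which matches the weights in (8).

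Finally, scale all profiles by a common factor $1-o(1)$ so that $\mathsf s(y^j)\le1/k$. This does not raise the cost, and it changes each $x_j$ by $o(1)$. Since $k$ is fixed and $z\mapsto\log^+(1/(z+1/k))$ is $k$-Lipschitz on $[0,\infty)$, the resulting schedule satisfies the lemma. ∎

## Appendix E: Proof of Theorem 3

(a) Each refresh costs, per slot, at most $b'$ times the lifetime of the outgoing batch. So total spending is at most
$$\bar B(c(1)+b'T)=CT-C\sqrt T+\bar Bc(1).$$
Its expectation is at most $CT$ when $T\ge(c_+/b)^2$.

By (3), a refresh adds $1$ to $S/\bar B$. Keeping a batch of age $a$ adds $2a+1$, and this happens only when $c(t)>b'a$. In both cases the increment is at most $1+2c(t)/b'$. Thus $\mathbb ES(t)\le\bar Bt(1+2c_+/b')$. Jensen's inequality and (4) give
$$\mathrm{Reg}(T)\le2\big(\sqrt{1+2c_+/b'}-1\big)\kappa(\bar BT)\sqrt{T/\bar B},$$
which implies the claim.

(b) As in Theorem 2, we may assume $\mathbb EX=o(T)$. Put $q_0=b/c_-<1$. The budget gives $\mathbb EN(T)\le q_0\bar BT+o(T)$, and $\mathbb ER(t)\le\bar Bt+\mathbb EX$. Hence, uniformly in $t$,
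$$\mathbb EN_{\rm eff}(t)\le\bar B\min\{t,q_0T\}+o(T).$$
Apply Jensen's inequality in (5), and let $T\to\infty$ and then $\varepsilon\to0$:
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{u_T}\ge\int_0^1\frac{dz}{\sqrt{\min\{z,q_0\}}}-2=\sqrt{q_0}+\frac1{\sqrt{q_0}}-2.\qquad∎$$

## Appendix F: Proof of Proposition 1

Condition on the refresh times. Let $\widehat F_{m,t}$ be the empirical risk of buffer $m$, let $\widehat F_t=\sum_m\alpha_m\widehat F_{m,t}$, and let $\theta^\star$ minimize $F$ on $\Theta$.

After $e$ local steps, the iterate is within $e\eta G$ of $\theta^{(t)}$. By convexity, the next step increases the squared distance to $\theta^\star$ by at most
$$-2\eta\big(\widehat F_{m,t}(\theta^{(t)})-\widehat F_{m,t}(\theta^\star)\big)+(2e+1)\eta^2G^2.$$
Sum over $e<E$, average over clients, project, and telescope in $t$. This gives
$$\sum_{t\le T}\big(\widehat F_t(\theta^{(t)})-\widehat F_t(\theta^\star)\big)\le\frac{D^2}{2\eta E}+\frac{\eta EG^2T}2.$$

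A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive [12]. Let $a_t$ be the common age in round $t$, and replace one sample stored at client $m$ by an independent copy. That sample was used in $a_t-1$ earlier rounds, so $\theta^{(t)}$ moves by at most $2\eta EG\alpha_m(a_t-1)/B_m$. The modified model has the same law and is independent of the original sample. Averaging over stored samples with the weights of $\widehat F_t$ yields
$$\mathbb E\big[F(\theta^{(t)})-\widehat F_t(\theta^{(t)})\big]\le2(a_t-1)\,\eta EG^2\sum_m\frac{\alpha_m^2}{B_m}.$$
Finally, $\mathbb E\widehat F_t(\theta^\star)=F(\theta^\star)$, and $\sum_t2(a_t-1)\le S(T)/\bar B$ by (3). Adding the two bounds and averaging over the refresh times proves the proposition. ∎
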